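# When Does a Convex Parameterization Give More than Gradient Dominance?

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods solve many control problems whose loss is nonconvex in the gain $K\in\mathbb R^{p\times n}$. Sun and Fazel explained this through the substitution $K=LG^{-1}$: a problem that is convex in $(L,G)$ is gradient dominant in $K$, whether or not the substitution is one-to-one on the feasible set. We ask whether such problems also inherit the query complexity of convex optimization, which is logarithmic in the conditioning. We consider black-box problems in which the relevant norms, Lipschitz constants and inverse feasibility margin are at most $\kappa$, and find that the two cases are exponentially far apart.

In the many-to-one case, every randomized algorithm with a local oracle needs $e^{\Omega(n)}$ queries to reach accuracy $1/\kappa$ on some problem with $p=1$ and $\kappa=e^{O(n)}$. This holds even when $G\succ0$ and the convex objective is smooth and strongly convex. In the one-to-one case, $\mathrm{poly}(n,p)\log^2(\kappa/\epsilon)$ exact first-order queries suffice for accuracy $\epsilon$. The lower bound concerns the abstract problem class rather than a particular plant, and the upper bound counts queries rather than running time.

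## 1 Introduction

In the linear quadratic regulator (LQR) problem, one controls the system $\dot x=Ax+Bu$ by a state feedback $u=Kx$ and minimizes

$$\mathcal L(K)=\mathbf E\int_0^\infty \big(x^\top Qx+u^\top Ru\big)\,dt .$$

A **model based** method uses $A,B$ to write this as a convex program in variables $(L,G)$ with $K=LG^{-1}$. A **model free** method can only try gains and observe the loss and its gradient. Although $\mathcal L$ is nonconvex, gradient descent finds its minimum [2, 3].

Sun and Fazel [1] showed that the first fact explains the second. They consider an arbitrary convex problem in $(L,G)$, linked to $K$ in one of two ways. In the first, each feasible gain comes from exactly one feasible pair, as in LQR. In the second, many pairs give the same gain and the loss is the smallest of their values, as in $L_2$ gain minimization. Both cases lead to the same gradient dominance inequality, by nearly the same proof. Auxiliary variables of the second kind are also central to later lifting frameworks [4, 5].

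Gradient dominance yields iteration bounds that are polynomial in quantities such as $\|G\|$ and $\|G^{-1}\|$, which can be very large. For convex problems, cutting plane methods depend only on the logarithm of the conditioning and of the accuracy [6]. So we ask:

*Can a model free method obtain this logarithmic dependence from a convex parameterization, and does it matter which of the two kinds it is?*

The closest upper bounds that we know are polynomial in the conditioning. Fatkhullin, He and Hu [7] analyze gradient methods for functions that become convex under an unknown bijection, and [8] adds functional constraints. Wang and Tang [9] allow auxiliary variables and obtain $\widetilde O(d\epsilon^{-3})$ function evaluations for weakly convex losses in dimension $d$.

Lower bounds are known for gradient dominant functions [10] and for finding stationary points of general smooth functions [11, 12, 13]. They do not settle our question, since their hard functions are not shown to have a parameterization of the fixed form $LG^{-1}$.

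**Contributions:** We answer the question under quantitative regularity bounds (Assumption C), which are the same in both cases.

- Our main construction embeds any smooth coercive function, after rescaling and adding a quadratic in extra variables, into a problem with a many-to-one convex parameterization. The embedding is exact on a prescribed sublevel set, except at nearly stationary points and in a cone of directions that is exponentially small in high dimension (Theorem 1).
- Consequently, the worst-case query complexity of the many-to-one class is a power of $\kappa$, even in dimension $O(\log\kappa)$ (Theorem 2).
- For the one-to-one class, we give an algorithm whose number of queries is polylogarithmic in $\kappa/\epsilon$ (Theorem 3). It is not computationally efficient.

Several ingredients are borrowed. Hiding a change of the objective in a narrow random cone is an idea used by Kornowski and Shamir [14]. Our planar hard function is a simple variant of the hidden path constructions in [11, 12, 13]. The algorithm combines halving over hypotheses [15] with centerpoints, which also drive query-efficient methods in convex optimization and fixed point computation [16, 17, 18]. To our knowledge, the embedding and the resulting separation are new.

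Sec. 2 reviews the parameterization and fixes the query model. Sec. 3 states the results, Sec. 4 relates them to control problems, and Sec. 5 explains the ideas. Complete proofs are in the appendices.

## 2 Review of convex parameterization

Let $\mathbf E(x_0x_0^\top)=\Sigma\succ0$. For a stabilizing gain $K$, let $G$ be the closed loop Gramian and let $L=KG$. Then

$$AG+GA^\top+BL+L^\top B^\top+\Sigma=0,\qquad G\succ0, \tag{1}$$

and the LQR loss is the convex function $\mathbf{Tr}(QG)+\mathbf{Tr}(RLG^{-1}L^\top)$. The map $\Phi(L,G)=LG^{-1}$ is a bijection from the convex set (1) onto the stabilizing gains.

We now state the abstract version. Gains lie in a known subspace $\mathcal K\subseteq\mathbb R^{p\times n}$ of dimension $d$. We write $X=(L,G)$, and use $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm.

**Assumption A** (convex parameterization). *The set $\mathcal S$ is convex, $G$ is invertible on $\mathcal S$, and $f:\mathcal S\to\mathbb R$ is convex. On $\mathcal S_K=\Phi(\mathcal S)\subseteq\mathcal K$,*

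$$\mathcal L(K)=\min\{f(X):X\in\mathcal S,\ \Phi(X)=K\}. \tag{2}$$

*Outside $\mathcal S_K$ we set $\mathcal L=+\infty$.*

**Assumption B** (bijection). *$\Phi$ is one-to-one on $\mathcal S$.*

Assumption A corresponds to Assumptions 1, 2, 4 of [1], and A with B to Assumptions 1, 2, 3. The additional variable $Z$ of [1] has been minimized out, which preserves convexity.

**Assumption C** (conditioning). *A gain $K_0\in\mathcal S_K$ and a number $\kappa\ge2$ are given such that:*

1. *$\|X\|\le\kappa$ and $\|G^{-1}\|\le\kappa$ on $\mathcal S$.*
2. *The minimizer $X(K)=(L(K),G(K))$ in (2) is unique and $\kappa$-Lipschitz in $K$.*
3. *$\mathcal L$ is differentiable on the interior of $\mathcal S_K$ in $\mathcal K$, with $\|\nabla\mathcal L\|\le\kappa$. It has a minimizer $K^*$, and $\mathcal L(K_0)-\mathcal L(K^*)\le\kappa$.*
4. *Every $K\in\mathcal K$ within distance $1/\kappa$ of $\{\mathcal L\le\mathcal L(K_0)\}$ belongs to $\mathcal S_K$.*

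An algorithm knows $\mathcal K$, $K_0$ and $\kappa$, but not $f$ or $\mathcal S$, and may query any $K\in\mathcal K$. A *first-order query* returns $\mathcal L(K)$, together with $\nabla\mathcal L(K)$ at interior points. A *local query* returns the germ of $\mathcal L$ at $K$, and hence every derivative that exists. A gain is *$\epsilon$-optimal* if $\mathcal L(K)-\mathcal L(K^*)\le\epsilon$.

The following inequality is the main step of [1].

**Lemma 1.** *Under Assumptions A and C, let $K$ be interior to $\mathcal S_K$ and let $K'\in\mathcal S_K$. Then $V=(K'-K)G(K')G(K)^{-1}$ lies in $\mathcal K$, and*

$$\mathcal L(K')\ge\mathcal L(K)+\langle\nabla\mathcal L(K),V\rangle .$$

*Proof.* Let $X_t=(1-t)X(K)+tX(K')$ have second block $G_t$. The curve $\Phi(X_t)=K+t(K'-K)G(K')G_t^{-1}$ lies in $\mathcal K$ and has initial velocity $V$. Its loss is at most $f(X_t)\le(1-t)\mathcal L(K)+t\mathcal L(K')$. Differentiate at $t=0$. ∎

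Taking $K'=K^*$ gives the direction

$$V^*(K)=(K^*-K)G(K^*)G(K)^{-1},\qquad \|V^*(K)\|\le2\kappa^4, \tag{3}$$

and the gradient dominance inequality $\mathcal L(K)-\mathcal L(K^*)\le2\kappa^4\|\nabla\mathcal L(K)\|$. If $\nabla\mathcal L$ is also $\kappa$-Lipschitz, gradient descent with step $1/(2\kappa^2)$ is therefore $\epsilon$-optimal after $O(\kappa^{10}/\epsilon)$ steps.

## 3 Main results

Call a problem *$\kappa$-smooth* if it satisfies Assumptions A and C and the following additional conditions:

- $G$ is symmetric positive definite on $\mathcal S$.
- $f$ is $(1/\kappa)$-strongly convex.
- $\nabla f$ and $\nabla\mathcal L$ are $\kappa$-Lipschitz.

Such problems fall under the more favorable, strongly convex case of [1, Theorem 1]. Throughout, $\alpha=1/100$.

**Theorem 1** (embedding). *Let $h:\mathbb R^r\to\mathbb R$ have an $\alpha$-Lipschitz gradient. Suppose that, for some $D\ge2$ and $\gamma\in(0,1]$,*

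$$h(0)=0,\qquad \|\nabla h(0)\|>\gamma,\qquad \{h\le1\}\subseteq\{\|z\|\le D\}.$$

*Let $O\in\mathbb R^{m\times(r+1)}$ have orthonormal columns, and let $n=r+m$. Identify $K\in\mathbb R^{1\times n}$ with $(z,y)\in\mathbb R^r\times\mathbb R^m$, and define*

$$\mathcal L_0(z,y)=\begin{cases}h(z)+\tfrac12\|y\|^2&\text{if this value is at most }1,\\ +\infty&\text{otherwise.}\end{cases}$$

*Then there is a $\kappa$-smooth problem with $\mathcal K=\mathbb R^{1\times n}$, $K_0=0$ and $\kappa=(nD/\gamma)^{O(1)}$ whose loss equals $\mathcal L_0$ on the open set*

$$\mathcal U=\big\{(z,y):\ \|\nabla h(z)\|>\gamma,\ \ \|O^\top y\|<\alpha^2(\|y\|+\gamma)\big\}.$$

The function $h$ may have many local minima and saddle points. For $r$ fixed and $O$ random, a given $y$ violates the second condition in $\mathcal U$ with probability $e^{-\Omega(m)}$. Unless an algorithm finds such a $y$, it sees only $\mathcal L_0$ until it has located a nearly stationary point of $h$.

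**Theorem 2** (many-to-one parameterizations). *There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$, let $T$ be an integer with $1\le T\le e^{cn}$, and put $\kappa=(nT)^C$. For every randomized algorithm making at most $T$ local queries, there is a $\kappa$-smooth problem with $\mathcal K=\mathbb R^{1\times n}$ on which its output $\hat K$ satisfies*

$$\mathcal L(\hat K)-\mathcal L(K^*)>1/\kappa$$

*with probability at least $9/10$.*

For $T\ge n$ the lower bound is at least $\kappa^{1/(2C)}$. Gradient descent is thus optimal at this accuracy up to the exponent of $\kappa$. The situation changes when Assumption B is added.

**Theorem 3** (one-to-one parameterizations). *Under Assumptions A, B and C, for every $\epsilon\in(0,1]$, a deterministic algorithm finds an $\epsilon$-optimal gain with*

$$O\big(d^2\,n(n+p)\,\log^2(\kappa/\epsilon)\big)$$

*first-order queries.*

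To compare the two theorems, take $p=1$, $T=\lfloor e^{cn}\rfloor$ and $\epsilon=1/\kappa$, so that $\log\kappa=O(n)$. The $\kappa$-smooth problems require $e^{\Omega(n)}$ queries in the worst case. Those that also satisfy Assumption B can be solved with $O(n^6)$ queries.

## 4 Consequences for optimal control problems

### 4.1 Continuous time LQR with an unknown convex penalty

Let $Z=KGK^\top$ be the input Gramian, and consider

$$\mathcal L(K)=\mathbf{Tr}(QG)+\mathbf{Tr}(RZ)+\varphi(L,G,Z), \tag{4}$$

with $Q,R\succ0$. The function $\varphi\ge0$ is convex, differentiable, and nondecreasing in $Z$ for the semidefinite order. It may, for instance, penalize the energy of each input channel. Since $\varphi$ is arbitrary, the loss is not determined by finitely many parameters.

**Corollary 1.** *Suppose we are given a stabilizing $K_0$ and a number $\rho\ge2$ that bounds $n$, $p$, $\mathcal L(K_0)$, the Lipschitz constant of $\varphi$, and the norms of $A,B,\Sigma^{\pm1},Q^{\pm1},R^{\pm1}$. With no further knowledge of these data, and for $\epsilon\in(0,1]$, an $\epsilon$-optimal gain for (4) can be found with $O(pn^2(n+p)\log^2(\rho/\epsilon))$ first-order queries.*

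Some of the queried gains may be destabilizing, in which case the answer is $+\infty$.

### 4.2 System level synthesis

In finite horizon system level synthesis [19], $\mathcal K$ consists of block lower triangular matrices, and $(L,G)$ are the closed loop responses. These are in bijection with the gains. Theorem 3 therefore applies to any convex loss of the responses, restricted to a sublevel set on which Assumption C holds.

### 4.3 $L_2$ gain and dissipativity

In these examples from [1], $G$ is a certificate of performance, and a gain has many certificates. Theorem 2 does not say that these particular problems are hard. It says that a logarithmic query bound for them cannot be deduced from the existence of the parameterization and from conditioning bounds alone. A proof must use further structure, such as the form of their matrix inequalities.

## 5 Proof sketch

Both results concern the factor $G(K)^{-1}$ in (3). A gradient in $K$ gives a linear inequality on the optimal pair $(L^*,G^*)$, but writing it down requires $G(K)$, which the oracle does not reveal.

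Under Assumption B, $\mathcal S$ spans an affine space of dimension $d$, and this space determines $G(K)$. The field $V^*$ therefore belongs to a family with polynomially many parameters, whatever $f$ is. We list approximate candidates and follow their centerpoint for many small steps without making queries. Bisection then finds a step at which the loss fails to decrease as predicted. The gradient there eliminates a $1/(d+1)$ fraction of the candidates.

Without Assumption B, $G(K)$ is selected by $f$ and can depend on $K$ in an intricate way. For $p=1$, the observed gradient is $G(K)E$, where $E$ is the gradient of $f$ in $L$. We choose $G(K)$ so that $E$ always has a negative component along a secret direction $w$, although the observed gradient carries no information about $w$. Another block of $G(K)$ adds a convex quadratic to the $w$ coordinate of $L$. Together these two effects absorb the negative curvature of $h$, and a convex extension theorem supplies $f$.

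We have not optimized the constants, and $c$ in Theorem 2 is very small. The algorithm stores an exponentially long list, and we do not know whether its query bound can be achieved in polynomial time. The fibers in our hard instances have dimension growing with $n$, so the case of a bounded number of auxiliary variables also remains open.

## References

[1] Y. Sun and M. Fazel, "Beyond gradient dominance of linear quadratic regulator: a generalized framework," 2021.

[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

[3] H. Mohammadi, A. Zare, M. Soltanolkotabi, and M. Jovanović, "Convergence and sample complexity of gradient methods for the model-free linear quadratic regulator problem," arXiv:1912.11899.

[4] J. Umenberger, M. Simchowitz, J. Perdomo, K. Zhang, and R. Tedrake, "Globally convergent policy search for output estimation," *NeurIPS*, 2022.

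[5] Y. Zheng, C.-F. Pai, and Y. Tang, "Benign nonconvex landscapes in optimal and robust control, Part II: Extended convex lifting," arXiv:2406.04001.

[6] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[7] I. Fatkhullin, N. He, and Y. Hu, "Stochastic optimization under hidden convexity," arXiv:2401.00108.

[8] I. Fatkhullin, N. He, G. Lan, and F. Wolf, "Global solutions to non-convex functional constrained problems with hidden convexity," arXiv:2511.10626.

[9] X. Wang and Y. Tang, "Zeroth-order nonsmooth nonconvex optimization with convex liftings and its application to state-feedback $\mathcal H_\infty$ policy optimization," arXiv:2608.23178.

[10] P. Yue, C. Fang, and Z. Lin, "On the lower bound of minimizing Polyak-Łojasiewicz functions," *COLT*, 2023.

[11] S. Vavasis, "Black-box complexity of local minimization," *SIAM J. Optimization*, 1993.

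[12] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," *COLT*, 2020.

[13] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," *COLT*, 2023.

[14] G. Kornowski and O. Shamir, "Oracle complexity in nonsmooth nonconvex optimization," *NeurIPS*, 2021.

[15] N. Littlestone, "Learning quickly when irrelevant attributes abound," *Machine Learning*, 1988.

[16] A. Basu and T. Oertel, "Centerpoints: a link between optimization and convex geometry," arXiv:1511.08609.

[17] X. Chen, Y. Li, and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," *STOC*, 2024.

[18] S. Haslebacher, J. Lill, P. Schnider, and S. Weber, "Query-efficient fixpoints of $\ell_p$-contractions," arXiv:2503.16089.

[19] J. Anderson, J. Doyle, S. Low, and N. Matni, "System level synthesis," *Annual Reviews in Control*, 2019.

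[20] D. Azagra, E. Le Gruyer, and C. Mudarra, "Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces," *J. Functional Analysis*, 2018; arXiv:1706.02235.

[21] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, 1997.

[22] R. Rado, "A theorem on general measure," *J. London Math. Soc.*, 1946.

## A Proof of Theorem 1

We use the following extension theorem.

**Fact 1** ([20, Theorem 2.4]). *Let a real function $F$ and a vector field $\Gamma$ be given on an arbitrary subset of a Euclidean space. Suppose that, for some $\lambda>0$ and all $X,X'$ in this subset,*

$$F(X')-F(X)-\langle\Gamma(X),X'-X\rangle\ge\frac1{2\lambda}\|\Gamma(X')-\Gamma(X)\|^2 .$$

*Then $F$ has a convex extension to the whole space whose gradient is $\lambda$-Lipschitz and extends $\Gamma$.*

In this appendix, "poly" denotes a quantity bounded by $(nD/\gamma)^{O(1)}$.

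**Step 1: a change of coordinates.** Write $O=[W\ \ w]$ with $w\in\mathbb R^m$. Define

$$\xi=(x,y)=\Theta(z,y),\qquad x=z+W^\top y .$$

The linear maps $\Theta^{\pm1}$ have operator norm at most 2. Let $H(\xi)=h(x-W^\top y)+\frac12\|y\|^2$. Then

$$\nabla H=(g,v),\qquad g=\nabla h(z),\qquad v=y-Wg .$$

The function $h$ has a minimizer $z^*$ with $\|z^*\|\le D$. Since $h(0)=0$, smoothness gives $\min h\ge-\alpha D^2/2$. Hence $H(\xi)\le1$ implies $\|z\|\le D$ and $\|y\|^2\le2+\alpha D^2\le D^2$, and so $\|\xi\|\le3D$. Set

$$D_0=3D,\qquad \beta=\frac4{\alpha\gamma},\qquad D_1=8\beta D_0^2,\qquad M=\Big(\frac{\beta D_1}{\alpha}\Big)^2,$$

and let $\mathcal V=\{\xi\in\Theta\mathcal U:\|\xi\|\le D_1\}$. Note that $0\in\mathcal V$.

On $\mathcal V$ we have $\|O^\top y\|\le\alpha^2(\|y\|+\|g\|)$. Therefore

$$\|v\|^2=\|y\|^2+\|g\|^2-2g^\top W^\top y\ge(1-3\alpha^2)(\|y\|^2+\|g\|^2)\ge\tfrac14(\|y\|+\|g\|)^2 .$$

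Also $w^\top v=w^\top y$ and $\|g\|\le\alpha\|z-z^*\|\le D_1$. Thus, on $\mathcal V$,

$$\gamma/2\le\|v\|\le2D_1,\qquad \|g\|\le2\|v\|,\qquad |w^\top v|\le2\alpha^2\|v\| . \tag{5}$$

For two points, write $\Delta=\xi'-\xi=(\Delta_x,\Delta_y)$, and use primes for quantities evaluated at $\xi'$. Since $\|z'-z\|\le\sqrt2\|\Delta\|$,

$$\|v'-v\|\le2\|\Delta\|,\qquad H(\xi')-H(\xi)-\nabla H(\xi)^\top\Delta\ge\tfrac12\|\Delta_y\|^2-\alpha\|\Delta\|^2 . \tag{6}$$

**Step 2: choosing $G$.** For $a\in\mathbb R^r$ and symmetric $Y$, let

$$\mathbf G(a,Y)=\begin{bmatrix}MI_r&aw^\top\\ wa^\top&I_m+Y\end{bmatrix}.$$

If $\|a\|\le\beta D_1=\alpha\sqrt M$ and $\|Y\|_2\le2\alpha$, then

$$\mathbf G(a,Y)\succeq\operatorname{diag}\big((1-\alpha)MI_r,\ (1-3\alpha)I_m\big)\succeq I/2 .$$

For $\xi\in\mathcal V$, put $\hat v=v/\|v\|$ and define

$$Y=\alpha(\hat vw^\top+w\hat v^\top),\qquad G_\xi=\mathbf G(\beta x,Y),\qquad E=(E_x,E_y)=G_\xi^{-1}\nabla H(\xi).$$

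The two block equations for $E$ are

$$E_x=\frac{g-\beta x\,(w^\top E_y)}M,\qquad E_y=v-YE_y-\beta w\,(x^\top E_x).$$

By (5), the first gives $|\beta x^\top E_x|\le\alpha^2(2\|v\|+\|E_y\|)$. Inserting this in the second gives

$$\|E_y\|\le1.1\|v\|,\qquad \|E_y-v\|\le3\alpha\|v\|,\qquad |\beta x^\top E_x|\le4\alpha^2\|v\| .$$

Moreover, $w^\top Yv=\alpha\big(\|v\|+(w^\top v)^2/\|v\|\big)\ge\alpha\|v\|$. It follows that

$$\begin{aligned}w^\top E_y&=w^\top v-w^\top Yv-w^\top Y(E_y-v)-\beta x^\top E_x\\ &\le(2\alpha^2-\alpha+6\alpha^2+4\alpha^2)\|v\|\le-\tfrac\alpha2\|v\| .\end{aligned}$$

Using (5) and the definitions of $\beta$ and $M$, we obtain

$$-\beta\,w^\top E_y\ge1,\qquad \beta\|E_x\|\le\frac{4\beta^2D_1\|v\|}{M}\le8\alpha^2\le\alpha . \tag{7}$$

**Step 3: the convexity inequality.** We claim that, for all $\xi,\xi'\in\mathcal V$,

$$H(\xi')-H(\xi)-E^\top G_{\xi'}\Delta\ge\tfrac14\|\Delta\|^2 . \tag{8}$$

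We have $E^\top G_\xi=\nabla H(\xi)^\top$, and

$$E^\top(G_{\xi'}-G_\xi)\Delta=\beta(E_x^\top\Delta_x)(w^\top\Delta_y)+\beta(w^\top E_y)\|\Delta_x\|^2+E_y^\top(Y'-Y)\Delta_y .$$

By (7), the first term is at most $\alpha\|\Delta\|^2$ and the second is at most $-\|\Delta_x\|^2$. For the third, $\|\hat v'-\hat v\|\le2\|v'-v\|/\|v\|$ and (6) give

$$\|Y'-Y\|_2\le8\alpha\|\Delta\|/\|v\| .$$

The third term is therefore at most $16\alpha\|\Delta\|^2$. By (6), the left side of (8) is at least

$$\|\Delta_x\|^2+\tfrac12\|\Delta_y\|^2-18\alpha\|\Delta\|^2\ge\tfrac14\|\Delta\|^2 .$$

**Step 4: a convex function in the lifted space.** We work with pairs $(l,G)$, where $l\in\mathbb R^n$ and $G$ is symmetric, and with the parameterization $\xi=G^{-1}l$. For $\xi\in\mathcal V$ define a point and an affine function by

$$X_\xi=(G_\xi\xi,\ G_\xi),\qquad \ell_\xi(l,G)=H(\xi)+E^\top(l-G\xi).$$

The function $\ell_\xi$ equals $H(\xi)$ on the entire fiber $\{(G\xi,G)\}$. Inequality (8) says that

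$$H(\xi')-\ell_\xi(X_{\xi'})\ge\tfrac14\|\Delta\|^2 .$$

Let $\Gamma_\xi$ be the gradient of $\ell_\xi$. Since $\|v\|\ge\gamma/2$ and $G_\xi\succeq I/2$, the maps $\xi\mapsto X_\xi$ and $\xi\mapsto\Gamma_\xi$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz on $\mathcal V$, for some $1\le\Lambda=\mathrm{poly}$. The points $X_\xi$ are distinct.

Let $\mu=1/(4\Lambda^2)$. At $X_\xi$, prescribe the value $H(\xi)-\frac\mu2\|X_\xi\|^2$ and the gradient $\Gamma_\xi-\mu X_\xi$. For these data, the left side in Fact 1 is at least

$$\tfrac14\|\Delta\|^2-\tfrac\mu2\Lambda^2\|\Delta\|^2=\tfrac18\|\Delta\|^2,$$

and the gradients differ by at most $2\Lambda\|\Delta\|$. So Fact 1 applies with $\lambda=16\Lambda^2$.

Adding back $\frac\mu2\|X\|^2$ gives a $\mu$-strongly convex function $F$ with poly-Lipschitz gradient. It has value $H(\xi)$ and gradient $\Gamma_\xi$ at $X_\xi$. In particular,

$$F(X_\xi)=H(\xi),\qquad F\ge\ell_\xi\qquad(\xi\in\mathcal V). \tag{9}$$

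Strong convexity at $X_0$ also gives $F\ge-\Lambda^2/(2\mu)=-2\Lambda^4$.

**Step 5: the feasible set.** Define the compact convex sets

$$\mathcal G=\{\mathbf G(a,Y):\|a\|\le\beta D_0,\ \|Y\|_2\le2\alpha\},\qquad \mathcal B=\{l:\|l_x\|\le2MD_0,\ \|l_y\|\le2\beta D_0^2\},$$

and let

$$f(l,G)=F(l,G)+(1+2\Lambda^4)\operatorname{dist}(l,\mathcal B)^2,\qquad \mathcal S=\{(l,G):G\in\mathcal G,\ f(l,G)\le1\}.$$

Put $\hat H(\xi)=\min_{G\in\mathcal G}f(G\xi,G)$. The loss defined by $(f,\mathcal S)$ equals $\hat H$ where $\hat H\le1$, and is $+\infty$ elsewhere.

We first show that every feasible $\xi$ has norm at most $D_1$. If $(l,G)\in\mathcal S$, then $\operatorname{dist}(l,\mathcal B)\le1$, so $\|l_x\|\le3MD_0$ and $\|l_y\|\le3\beta D_0^2$. The block rows of $G\xi=l$ give

$$\|x\|\le3D_0+\frac{\beta D_0}M\|y\|,\qquad (1-2\alpha)\|y\|\le3\beta D_0^2+\beta D_0\|x\|\le6\beta D_0^2+\alpha^2\|y\| .$$

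Thus $\|y\|\le7\beta D_0^2$ and $\|x\|\le4D_0$, so $\|\xi\|\le D_1$.

Now let $\xi\in\Theta\mathcal U$. There are three cases.

- If $H(\xi)\le1$, then $\|\xi\|\le D_0$. Hence $\xi\in\mathcal V$, $G_\xi\in\mathcal G$ and $G_\xi\xi\in\mathcal B$. The two parts of (9) give $\hat H(\xi)=H(\xi)$.
- If $H(\xi)>1$ and $\|\xi\|\le D_1$, then $f\ge\ell_\xi$ gives $\hat H(\xi)>1$, so $\xi$ is infeasible.
- If $\|\xi\|>D_1$, then $H(\xi)>1$, and $\xi$ is infeasible by the preceding paragraph.

So the loss agrees with the truncation of $H$ throughout $\Theta\mathcal U$.

**Step 6: conditioning.** Consider the ball $\|\xi\|\le D_1+1$. The function $G\mapsto f(G\xi,G)$ is $\mu$-strongly convex on the fixed set $\mathcal G$, and its gradient is poly-Lipschitz in $\xi$. Its minimizer $\hat G(\xi)$ is therefore unique. Adding the optimality inequalities at $\xi$ and $\xi'$ gives

$$\mu\|\hat G(\xi)-\hat G(\xi')\|\le\mathrm{poly}\cdot\|\xi-\xi'\| .$$

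By Danskin's formula,

$$\nabla\hat H(\xi)=\hat G(\xi)\,\nabla_lf\big(\hat G(\xi)\xi,\hat G(\xi)\big).$$

This gradient is poly-bounded and poly-Lipschitz on the ball.

We have $\hat H(0)=0$ and $\hat H\ge-2\Lambda^4$. The gradient bound shows that $\hat H\le1$ within distance $1/\mathrm{poly}$ of $\{\hat H\le0\}$. The set $\mathcal S$ is compact and poly-bounded, and $G\succeq I/2$ on it. These facts give Assumption C and the remaining smoothness conditions.

Finally, apply the linear map $(l,G)\mapsto(l^\top\Theta,\ \Theta^\top G\Theta)$. Since

$$l^\top\Theta\,(\Theta^\top G\Theta)^{-1}=(\Theta^{-1}G^{-1}l)^\top,$$

the image problem has the parameterization $K=LG^{-1}$ in the original coordinates $(z,y)$. Positive definiteness is preserved, and all bounds change by absolute factors. ∎

## B Proof of Theorem 2

### B.1 A planar function with hidden stationary points

Fix an integer $k\ge1$, and set

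$$\sigma=\frac1{100k},\qquad \nu=\frac{10^{-4}}k,\qquad \gamma_0=\frac{\nu\sigma}4,\qquad s_i=\frac18+\frac i{4k}\quad(0\le i\le k).$$

Let $\psi_0=0$, and let $\psi_1,\dots,\psi_k$ be independent and uniform on $[-1,1]$. Define $\psi(s)=0$ for $s\le s_0$ and $\psi(s)=\psi_k$ for $s\ge s_k$. On $[s_{i-1},s_i]$, define

$$\psi(s)=\psi_{i-1}+(\psi_i-\psi_{i-1})(3\tau^2-2\tau^3),\qquad \tau=4k(s-s_{i-1}).$$

Then $|\psi|\le1$, $|\psi'|\le12k$, and $\psi'$ is $O(k^2)$-Lipschitz.

Let $b(\zeta)=\cos^2(\pi\zeta/2)$ for $|\zeta|\le1$ and $b(\zeta)=0$ otherwise, so that $(b')^2=\pi^2b(1-b)$. Put

$$q(s,t)=\tfrac12s^2+\tfrac\nu2t^2-(2+\sin s)\,b(\zeta),\qquad \zeta=\frac{t-\psi(s)}\sigma .$$

This is a quadratic with a narrow random trench. Its gradient is $\lambda$-Lipschitz for a deterministic $\lambda=\Theta(k^4)$ with $\lambda\geq 1$.

**Lemma 2.** *If $\|\nabla q(s,t)\|\le\gamma_0$, then $s>1/2$ and $|t-\psi(s)|<\sigma$.*

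*Proof.* Suppose $|\zeta|\ge1$. Then $\nabla q=(s,\nu t)$, so $|s|\le\gamma_0$ and $\psi(s)=0$. This forces $|\nu t|\ge\nu\sigma>\gamma_0$, a contradiction. Hence $|\zeta|<1$ and $|t|\le2$. We have

$$\partial_tq=\nu t-\frac{(2+\sin s)\,b'(\zeta)}\sigma,\qquad \partial_sq+\psi'\partial_tq=s-b(\zeta)\cos s+\nu t\psi' .$$

The first identity gives $|b'|\le3\nu\sigma$, so $b\le0.01$ or $b\ge0.99$. The second gives

$$|s-b\cos s|\le13k\gamma_0+24k\nu\le0.01 .$$

If $b\le0.01$, then $|s|\le0.02$, $\psi(s)=0$ and $|t|\ge\sigma/2$. Both terms of $\partial_tq$ then have the sign of $t$, so $|\partial_tq|\ge\nu\sigma/2>\gamma_0$, again a contradiction. Thus $b\ge0.99$. Since $|s|\le1.01$, we get $s\ge0.99\cos(1.01)-0.01>1/2$. ∎

**Lemma 3.** *An algorithm making $k$ local queries to $q$ queries a point with $\|\nabla q\|\le\gamma_0$ with probability at most $1/50$.*

*Proof.* Run the algorithm with a modified oracle. At the $j$th query $(s,t)$, it returns the true germ if $s<s_j$, and otherwise the germ of $\frac12s^2+\frac\nu2t^2$. The $j$th query then depends only on $\psi_1,\dots,\psi_{j-1}$ and on the algorithm's randomness.

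If $s\ge s_j$, then $\psi(s)$ is a convex combination of at most two of $\psi_j,\dots,\psi_k$, one of which has weight at least $1/2$. Its conditional density is therefore at most 1. So the event "$s\ge s_j$ and $|t-\psi(s)|\le\sigma$" has probability at most $2\sigma$.

With probability at least $1-2k\sigma=49/50$, none of these $k$ events occurs. In that case every modified answer is a true answer, and Lemma 2 shows that no query has $\|\nabla q\|\le\gamma_0$. ∎

### B.2 The reduction

Take $k=T+1$, $r=2$, $m=n-2$, and

$$h=\frac\alpha\lambda\big(q-q(0)\big),\qquad \gamma=\frac{\alpha\gamma_0}{2\lambda}.$$

We have $\nabla q(0)=(-1,0)$ and $q(z)\ge\frac\nu2\|z\|^2-3$. So Theorem 1 applies with $D=O(k^{5/2})$ and $1/\gamma=O(k^6)$.

Draw $O$ uniformly among $m\times3$ matrices with orthonormal columns, independently of $q$, and let $\mathcal L$ be the resulting loss. For a sufficiently large absolute $C$, it is $\kappa$-smooth with $\kappa=(nT)^C$, and $\gamma^2\ge1/\kappa$.

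First run the algorithm on $\mathcal L_0$, counting its output as the $k$th query. Each answer is determined by one local query to $q$. By Lemma 3, with probability at least $49/50$, all $k$ points satisfy

$$\|\nabla h(z)\|>2\gamma . \tag{10}$$

This run is independent of $O$. A uniform unit vector $\theta\in\mathbb R^m$ satisfies $\Pr(|\theta_1|>t)\le2e^{-mt^2/2}$ [21, Lemma 2.2]. Apply this to the three columns of $O$ with $t=\alpha^2/\sqrt3$. Except with probability $6ke^{-m\alpha^4/6}$, all $k$ points satisfy

$$\|O^\top y\|\le\alpha^2\|y\| . \tag{11}$$

For $c=\alpha^4/12$ and $n_0$ large enough, this exceptional probability is at most $1/50$.

Suppose (10) and (11) hold. Then all $k$ points lie in the open set $\mathcal U$, so the run on $\mathcal L$ is identical to the run on $\mathcal L_0$. If the output $(z,y)$ is infeasible, its loss is infinite. Otherwise let $z'=z-\gamma\nabla h(z)/\|\nabla h(z)\|$. By (10) and smoothness,

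$$\|\nabla h(z')\|>\gamma,\qquad h(z')<h(z)-\gamma^2 .$$

Thus $(z',y)\in\mathcal U$ and $\mathcal L(z',y)<\mathcal L(z,y)-1/\kappa$.

The algorithm therefore fails with probability at least $24/25$ on the random problem. By averaging, it does so on some fixed problem. ∎

## C Proof of Theorem 3

We use the centerpoint theorem [22]. For a finite multiset in $\mathbb R^d$, there is a point of its convex hull such that every closed halfspace containing that point contains at least a $1/(d+1)$ fraction of the multiset.

Write $\bar V=2\kappa^4$. By Assumption C, $\|K\|\le\kappa^2$ on $\mathcal S_K$, and the field $V^*$ in (3) is $3\kappa^6$-Lipschitz there.

**Lemma 4.** *Suppose Assumptions A and C hold and $\epsilon\in(0,1]$. Suppose we are given maps $V_1,\dots,V_N:\mathcal K\to\mathcal K$ bounded by $\bar V$, one of which is within $\epsilon/(8\kappa)$ of $V^*$ throughout $\mathcal S_K$. Then $O((1+d\log N)\log(\kappa/\epsilon))$ first-order queries suffice to find an $\epsilon$-optimal gain.*

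*Proof.* Set $\eta=\epsilon/(48\kappa^{11})$ and $J=\lfloor4\kappa/(\eta\epsilon)\rfloor+1$. Repeat the following round until the list is empty.

1. Let $\Psi(K)$ be a centerpoint of the remaining vectors $V_i(K)$. Without making queries, compute $K^0=K_0$ and $K^{j+1}=K^j+\eta\Psi(K^j)$ for $j<J$.
2. Call $j$ *good* if $\mathcal L(K^j)\le\mathcal L(K_0)-j\eta\epsilon/4$. Index 0 is good and index $J$ is not. Use bisection to find a good $j$ such that $j+1$ is not good. Write $K=K^j$ and $K'=K^{j+1}$.
3. Query $g=\nabla\mathcal L(K')$, and delete every $V_i$ with $\langle g,V_i(K)\rangle\ge-\epsilon/2$.

At the end, output the queried gain with the smallest loss.

Step 3 is well defined. Indeed, $\mathcal L(K)\le\mathcal L(K_0)$ and $\|K'-K\|\le\eta\bar V<1/\kappa$, so $K'$ is interior to $\mathcal S_K$.

Apply Lemma 1 at $K'$ with target $K$. Since $\|G(K)G(K')^{-1}-I\|\le\kappa^2\eta\bar V$,

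$$\mathcal L(K)\ge\mathcal L(K')-\eta\langle g,\Psi(K)\rangle-\kappa^3\eta^2\bar V^2 .$$

The choice of $j$ gives $\mathcal L(K')>\mathcal L(K)-\eta\epsilon/4$. Hence $\langle g,\Psi(K)\rangle>-\epsilon/4-\epsilon/12>-\epsilon/2$. By the centerpoint property, step 3 deletes at least a $1/(d+1)$ fraction of the list. There are thus at most $1+(d+1)\ln N$ rounds, each with $O(\log J)$ queries.

Consider the round in which the accurate map $V_i$ is deleted. By Lemma 1 at $K'$ with target $K^*$,

$$\begin{aligned}-\frac\epsilon2\le\langle g,V_i(K)\rangle&\le\langle g,V^*(K')\rangle+\kappa\Big(\frac\epsilon{8\kappa}+3\kappa^6\eta\bar V\Big)\\ &\le\mathcal L(K^*)-\mathcal L(K')+\frac\epsilon4 .\end{aligned}$$

So the queried gain $K'$ is $\epsilon$-optimal. ∎

*Proof of Theorem 3.* It remains to build the list. Let $\mathcal T$ be the linear space parallel to the affine hull of $\mathcal S$, and define the linear map $\Pi_K(L,G)=L-KG$.

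By Assumption B, every point of $\mathcal S$ has the form $X(K)$. For $X=X(K)$ and $X'=X(K')$, we have $\Pi_K(X'-X)=(K'-K)G(K')$. Therefore

$$\|X'-X\|\le\kappa\|K'-K\|\le\kappa^2\|\Pi_K(X'-X)\| .$$

If $X$ is in the relative interior of $\mathcal S$, it follows that

$$\|\Pi_KY\|\ge\kappa^{-2}\|Y\|\qquad\text{for all }Y\in\mathcal T. \tag{12}$$

By continuity, (12) holds for every $K\in\mathcal S_K$.

At a relative interior point, the derivative $Y\mapsto(\Pi_KY)G^{-1}$ of $\Phi$ maps $\mathcal T$ injectively into $\mathcal K$. Since $\Phi(\mathcal S)$ has nonempty interior in $\mathcal K$, we get $\dim\mathcal T=d$.

Let $U^*\in\mathbb R^{n(n+p)\times d}$ be an orthonormal basis of $\mathcal T$, and let $X^*=X(K^*)$. Solving $\Pi_KX(K)=0$ on $X^*+\mathcal T$ gives

$$X(K)=X^*-U^*(\Pi_KU^*)^{+}\Pi_KX^*,\qquad V^*(K)=(\Pi_KX^*)\,G(K)^{-1}, \tag{13}$$

where $P^+=(P^\top P)^{-1}P^\top$.

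For an arbitrary pair $(X,U)$, define a field by substituting it for $(X^*,U^*)$ in (13) and projecting onto the ball of radius $\bar V$ in $\mathcal K$. Use the value zero wherever an inverse does not exist.

By (12) and Assumption C, every factor and every inverse in (13) has operator norm $\kappa^{O(1)}$. So there is an absolute $C_1$ such that, with $\tau=\epsilon\kappa^{-C_1}$, the conditions

$$\|X-X^*\|\le\tau,\qquad \|U-U^*\|_2\le\tau$$

put this field within $\epsilon/(8\kappa)$ of $V^*$ on $\mathcal S_K$.

Take $\tau$-nets of $\{\|X\|\le\kappa\}$ and $\{\|U\|_2\le1\}$ in their respective norms. The volume bound for nets gives a list with $\log N=O(d\,n(n+p)\log(\kappa/\epsilon))$. Lemma 4 completes the proof. ∎

## D Proof of Corollary 1

Here "poly" means $\rho^{O(1)}$. Let $f(L,G)$ be (4) with $Z=LG^{-1}L^\top$. It is convex, because $LG^{-1}L^\top$ is matrix convex and $\varphi$ is convex and nondecreasing in $Z$.

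Let $\mathcal S$ be the part of (1) on which $f\le\mathcal L(K_0)+1$. The algorithm treats larger losses as $+\infty$. Assumptions A and B hold, and we now check Assumption C.

On $\mathcal S$, the quantities $\|G\|$, $\mathbf{Tr}Z$ and $\|L\|\le(\|G\|_2\mathbf{Tr}Z)^{1/2}$ are poly-bounded. Testing (1) on a unit eigenvector of $G$ with eigenvalue $\lambda$ gives

$$1/\rho\le2\rho\lambda+2\rho\sqrt{\lambda\,\mathbf{Tr}Z}.$$

So $\|G^{-1}\|\le\mathrm{poly}$, and $\mathcal S$ is compact.

The Lyapunov solution operator

$$\mathcal P_K(Y)=\int_0^\infty e^{(A+BK)t}\,Y\,e^{(A+BK)^\top t}\,dt$$

preserves the semidefinite order and maps $\Sigma$ to $G$. Its norm on symmetric matrices is therefore poly-bounded. Subtracting two Lyapunov equations gives

$$G'-G=\mathcal P_K\big(B(K'-K)G'+G'(K'-K)^\top B^\top\big).$$

Hence $X(K)$ is poly-Lipschitz on $\mathcal S_K$.

Next, let $K\in\mathcal S_K$, and let $\|K'-K\|$ be at most a sufficiently small inverse polynomial. Then

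$$(A+BK')G+G(A+BK')^\top\preceq-\Sigma/2 .$$

So $K'$ is stabilizing and $G'\preceq2G$. The preceding estimates then bound $\nabla\mathcal L$ by poly on this neighborhood. This proves Assumption C with $\kappa=\mathrm{poly}$.

Finally, $V^*(K)=(L^*-KG^*)G(K)^{-1}$ is determined by $(A,B,\Sigma,L^*,G^*)$, which has $O(n(n+p))$ entries. By the bound on $\mathcal P_K$, perturbing these data by $\tau\le1/\mathrm{poly}$ changes $V^*$ by at most $\mathrm{poly}\cdot\tau$ on $\mathcal S_K$.

A net of these data, with the projection convention of Appendix C, gives a list with $\log N=O(n(n+p)\log(\rho/\epsilon))$. Apply Lemma 4 with $d=pn$. ∎
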